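\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hmarginratio={1:1},textwidth=400pt,heightrounded]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lag}{\mathrm{Lag}}

\title[Lower bounds for Newton's algorithm in partial transport]
{Lower bounds for the damped Newton algorithm in unidimensional
semi-discrete partial optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

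\begin{abstract}
Cances and Leclerc regularize one-dimensional semi-discrete partial
transport by giving the density a thickness $\eps$, at the price of an
error of order $\eps^2$. We ask how many damped Newton steps this can
save, when the source is uniform on $[0,1]$. Take $N\geq2$ equal Dirac
masses of total mass $1/4$ anywhere in $[-2,-1]$, and start with every
cell at half of its prescribed mass. Allow any step sizes in $(0,1]$
that keep the masses above a small fixed fraction of their targets.
We prove that, for $0\leq\eps\leq1$, the least number of steps that
halves the residual is of order exactly $\min\{N,(N/\eps)^{2/3}\}$.
On these instances, thickening therefore gains at most a constant factor
until $\eps^2$ exceeds $1/N$. With such a mass threshold, every strictly
convex penalty of small size $\delta$ needs at least of order $1/\delta$
steps on some two-point instance. We also give an instance that needs at
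least of order $\sqrt N$ steps from a small constant potential, with no
threshold and with the thickness chosen freely in $(0,1]$ at each step.
\end{abstract}

\maketitle

\section{Introduction}

Partial optimal transport, introduced by Caffarelli and
McCann~\cite{CM}, compares two measures of different masses by moving
only part of the mass. When a density is partially sent to $N$ Dirac
masses, the dual problem is a concave maximization in $\R^N$. It is
commonly solved by the damped Newton algorithm that Kitagawa, M\'erigot
and Thibert~\cite{KMT} analyzed in the balanced case. This approach is
used for crowd motion in~\cite{LMSS} and for fluids with a free surface
in~\cite{Levy}.

\subsection{Thickening in dimension one}
Cances and Leclerc~\cite{CL} observed that the algorithm performs worse
on the line than in higher dimension, and they attribute this to the
dual functional being only $\Cc^1$. They restore $\Cc^2$ regularity by
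spreading the density over a strip of half-width $\eps$. Their main
theorem shows that the optimal potential then moves by $O(\eps^2)$, and
this rate is sharp. The cost of the regularization is thus known, but
its benefit is not quantified. In their registration experiments the
regularized solver still takes 63 steps on average, a count they would
like to reduce. We prove limits on what any line search can achieve in
this respect.

\subsection{Earlier work on iteration counts}
The bounds that we know of in semi-discrete transport are upper bounds.
Global linear convergence is proved in~\cite{KMT}, where Remark~1.3
points out that the guaranteed step size deteriorates as $N$ grows.
Bansil and Kitagawa~\cite{BK} bound the number of steps for a smoothed
problem with storage fees. We are not aware of a published lower bound
for semi-discrete partial transport.

The closest negative results concern obstacle problems. There, active set
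methods release the constraint one layer of mesh nodes at a time; see
Papadopoulos and Hinterm\"uller~\cite{PH} and the references therein.
Theorem~\ref{thm:chain} below adapts this idea. Our main theorem has a
different cause, since the contacts between cells never change in it.
It is an instance of the narrow curved valley, familiar in optimization
since Rosenbrock~\cite{Ros}.

\subsection{Precise setting}
Throughout, the cost is quadratic and the source is the Lebesgue measure
on $[0,1]$. For this source the balanced problem is solved by one full
Newton step from any potential with non-empty cells, because the cell
masses are affine there. The target is $\sum_{i=1}^N\alpha_i\delta_{y_i}$,
with $N\geq2$, $y_1<\dots<y_N$, $\alpha_i>0$ and $\|\alpha\|_1<1$.
The thickened problem of~\cite{CL} is the system $G^\eps(\psi)=\alpha$,
where
\begin{equation}
\label{eq:G-eps}
G_i^\eps(\psi)=\int_{\Lag_i(\psi)}
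\min\Big\{1,\ \eps^{-1}\sqrt{(\psi_i-|x-y_i|^2)_+}\Big\}\,dx .
\end{equation}
The Laguerre cell $\Lag_i(\psi)$ is the set of $x\in[0,1]$ at which
$\psi_j-|x-y_j|^2$ is maximal for $j=i$. For $\eps=0$, the integrand is
the indicator function of $\{|x-y_i|^2<\psi_i\}$, and we recover the
unregularized problem.

\begin{definition}
\label{def:run}
Let $G$ be a map of cell masses, such as $G^\eps$. A \emph{Newton step}
of size $t\in(0,1]$ is the update
\[
\psi^+=\psi+t\,DG(\psi)^{-1}\big(\alpha-G(\psi)\big),
\]
where $DG(\psi)$ is assumed to exist and to be invertible. A \emph{run}
is a sequence $\psi^0,\psi^1,\dots$ produced by Newton steps, along which
all cell masses are positive. It is a \emph{$\theta$-run} if
$G(\psi^k)\geq\theta\alpha$ componentwise for all $k$.
\end{definition}

No rule is imposed on the step sizes, which may even be chosen with
knowledge of the solution. Our main result is the following.

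\begin{theorem}
\label{thm:intro}
Let $y_1<\dots<y_N$ be any points of $[-2,-1]$, let $\alpha_i=1/(4N)$
and $\eps\in[0,1]$, and let $\psi^0$ satisfy $G^\eps(\psi^0)=\alpha/2$.
Put
\[
T(N,\eps)=\min\big\{N,\ (N/\eps)^{2/3}\big\},\qquad T(N,0)=N .
\]
There are absolute constants $c,C,\theta_0>0$ with the following
properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $0<\theta\leq1/2$, every $\theta$-run from $\psi^0$ needs at
least $c\,\theta^3\,T(N,\eps)$ steps to bring
$\|G^\eps(\psi^k)-\alpha\|_1$ below half of its initial value.
\item An explicit step size rule gives a $\theta_0$-run from $\psi^0$
which reaches $\|G^\eps(\psi^k)-\alpha\|_1\leq\eta$ within
$C\,(T(N,\eps)+\log(1/\eta))$ steps, for every $\eta\in(0,1)$.
\end{enumerate}
\end{theorem}

On these instances the line search of~\cite{KMT} produces $1/4$-runs,
so (i) applies to it. The optimal count is of order $N$ for all
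$\eps\leq N^{-1/2}$. This range contains the range
$\eps<\frac12\min_i\alpha_i$ in which the error estimate of~\cite{CL} is
proved. Even $\eps=1$ leaves $N^{2/3}$ steps. Lack of regularity is not
the obstacle here: for $\eps=0$, the dual functional is real analytic
near all the iterates in question.

We prove the theorem for arbitrary masses of sum $1/4$ and for a
thickening along $d-1$ dimensions (Theorem~\ref{thm:main}). With
$\eps=1$ and equal masses, this is partial transport from a cylinder of
$\R^d$ to points on its axis, and the optimal count is of order
$N^{2/(d+1)}$. For this family, dimension one is therefore the hardest
in a quantitative sense.

The mechanism is located in the last cell. Its inner end is an affine
function of $\psi$, while its outer end $y_N+\sqrt{\psi_N}$ is strictly
concave. A step that advances the outer end by $\Delta$ makes the cell
shorter than predicted, by about $\Delta^2$. The Newton correction gives
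back only $O(\Delta)$ times the length of the cell. On average, each step
can thus advance by no more than a multiple of that length. The upper
bound rests on showing that the Newton direction moves the cells near
the free boundary almost rigidly.

One may try to escape Theorem~\ref{thm:intro} by changing the
regularization, by varying $\eps$ and dropping the threshold, or by
starting elsewhere. We prove a lower bound for each of these options,
each on its own instance.
\begin{itemize}
\item For every strictly convex penalty with values in $[0,\delta]$,
$\delta$ small, there is a two-point target on which $\theta$-runs
started at half mass need $c_\theta/\delta$ steps
(Theorem~\ref{thm:penalty}).
\item There is a target with $N$ equal masses in $[0,1]$ on which all
runs from a small constant potential need
$\lfloor c\min\{N,\sqrt{N/\bar\eps}\}\rfloor$ steps. No threshold is
assumed, and the thickness may be chosen in $(0,\bar\eps]$ at each step
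(Theorem~\ref{thm:chain}).
\item For $N$ equispaced masses $1/(2N)$ in $[0,1]$, each step of a
$\theta$-run moves the potential by at most $C_\theta(1/N+\eps)$,
whatever the starting point (Theorem~\ref{thm:speed}).
\end{itemize}

These results concern Newton's algorithm in the variable $\psi$. They
are not lower bounds for the transport problem itself, whose discrete
version with unit masses can be solved in nearly linear
time~\cite{Ang}. They do not cover nonlinear changes of variable, or the
integration of an ODE in the regularization parameter as
in~\cite{CNOP}. We do not claim that Theorems~\ref{thm:chain}
and~\ref{thm:speed} are sharp.

\subsection{Outline}
Section~\ref{sec:prelim} recalls the regularized problem and its
derivatives. Section~\ref{sec:main} proves the main theorem, except for
one estimate that is deferred to Appendix~\ref{sec:appendix}.
Section~\ref{sec:penalty} treats general penalties, and
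Section~\ref{sec:variable} treats variable thickness and arbitrary
starting points.

\section{The regularized problem and its derivatives}
\label{sec:prelim}

\subsection{Penalties and profiles}
We use the framework of~\cite[Section~3]{CL}. A \emph{penalty} is a
continuous, strictly convex function $f:[0,1]\to[0,\infty)$, extended by
$+\infty$ to the rest of $\R$. Its \emph{profile} $g=(f^*)'$ is
continuous and non-decreasing, with values in $[0,1]$. For
$\psi\in\R^N$, set
\[
p(x)=\max_{1\leq i\leq N}\big(\psi_i-|x-y_i|^2\big),\qquad
\sigma(x)=g(p(x)),\qquad
G_i(\psi)=\int_{\Lag_i(\psi)}\sigma\,dx .
\]
The dual functional $\K^f(\psi)=\alpha\cdot\psi-\int_0^1f^*(p)\,dx$ is
concave, with gradient $\alpha-G$. The unregularized functional $\K$
corresponds to $f=0$ and $g=\mathbf 1_{(0,\infty)}$. We have
$0\leq\K^f-\K\leq\max_{[0,1]}f$, and $-\K$ is coercive. Hence every
vector of positive masses with sum less than one is a value of $G$.
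In particular, the starting point of Theorem~\ref{thm:intro} exists.

For $d\geq2$, consider the uniform probability measure on the cylinder
$[0,1]\times B^{d-1}(0,\eps)$, and place the Dirac masses at the points
$Y_i=(y_i,0)$. The $i$-th restricted Laguerre cell is the set of points
$X$ of the cylinder such that
\begin{equation}
\label{eq:cell}
\psi_i-|X-Y_i|^2\geq0,\qquad
\psi_i-|X-Y_i|^2\geq\psi_j-|X-Y_j|^2\quad\text{for all }j.
\end{equation}
By Fubini's theorem, its measure is $G_i(\psi)$ for the profile
\[
g_{\eps,d}(s)=\min\big\{1,\ (s_+/\eps^2)^{(d-1)/2}\big\},
\]
which comes from the penalty
$f(m)=\frac{d-1}{d+1}\eps^2m^{(d+1)/(d-1)}$. The case $d=2$
is~\eqref{eq:G-eps}. We put $g_{0,d}=\mathbf 1_{(0,\infty)}$. These
profiles satisfy
\begin{equation}
\label{eq:doubling}
\lambda^{(d-1)/2}g(s)\leq g(\lambda s)\leq g(s)
\qquad(s>0,\ 0<\lambda\leq1).
\end{equation}

\subsection{Derivatives of the masses}
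If all masses are positive, then $\Lag_i(\psi)=[z_{i-1},z_i]$ with
$0=z_0<z_1<\dots<z_N=1$ and
\[
z_i=\frac{y_i+y_{i+1}}2+\frac{\psi_i-\psi_{i+1}}{2(y_{i+1}-y_i)}
\qquad(0<i<N).
\]
Conversely, whenever these numbers increase strictly from $0$ to $1$,
they are the ends of the Laguerre cells. Adding $w\in\R^N$ to $\psi$
moves $z_i$ by exactly
\begin{equation}
\label{eq:v}
v_i=\frac{w_i-w_{i+1}}{2(y_{i+1}-y_i)}\quad(0<i<N),\qquad v_0=v_N=0 .
\end{equation}
With $\sigma_i=\sigma(z_i)$, the Leibniz rule gives the formula
of~\cite[Section~3.1]{CL},
\begin{equation}
\label{eq:DG}
(DG(\psi)w)_i=\kappa_iw_i+\sigma_iv_i-\sigma_{i-1}v_{i-1},
\end{equation}
where
\begin{equation}
\label{eq:kappa}
\kappa_i=\int_{z_{i-1}}^{z_i}g'(p(x))\,dx
=\int_{(z_{i-1},z_i)}\frac{|d\sigma|(x)}{2|x-y_i|}.
\end{equation}
When all the $y_i$ are negative, the substitution $s=p(x)$ gives
\[
G_i=\int_{p(z_i)}^{p(z_{i-1})}\frac{g(s)}{2\sqrt{\psi_i-s}}\,ds .
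\]
In that case~\eqref{eq:DG} holds, with the second expression
in~\eqref{eq:kappa}, as soon as $g$ is continuous at the points $p(z_i)$.

\section{The exact number of steps for separated supports}
\label{sec:main}

In this section the source and the target lie on opposite sides of a
point. This is the one-dimensional form of the separation hypothesis
of~\cite{CM}.

\begin{assumption}
\label{a:sep}
We have $-2\leq y_1<\dots<y_N\leq-1$ and $\|\alpha\|_1=1/4$. The profile
is $g=g_{\eps,d}$, with $d\geq2$ and $0\leq\eps\leq1$.
\end{assumption}

The relevant length is
\[
A=\alpha_N+(\eps^{d-1}\alpha_N)^{2/(d+1)}\leq2 .
\]
We will see that it is comparable to the length of the last restricted
cell at the solution. In this section and in the appendix, $c$, $C$ and
the constants implicit in $O(\cdot)$ and $\asymp$ are positive and depend
only on $d$.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{a:sep} holds.
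\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $0<\theta\leq1/2$. Every $\theta$-run with
$G(\psi^0)\leq\alpha/2$ satisfies
\[
\|G(\psi^k)-\alpha\|_1\geq\tfrac1{16}
\qquad\text{for all }k<c\,\theta^3/A .
\]
\item There is $\theta_0>0$, depending only on $d$, such that if
$G(\psi^0)=\alpha/2$, then some $\theta_0$-run from $\psi^0$ satisfies,
for every $\eta\in(0,1)$,
\[
\|G(\psi^k)-\alpha\|_1\leq\eta
\qquad\text{for all }k\geq C\big(1/A+\log(1/\eta)\big).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is the case $d=2$, $\alpha_i=1/(4N)$, in which
$1/A\asymp T(N,\eps)$.

\begin{example}
Let $\eps=0$, and suppose that all masses are positive and that
$y_N+\sqrt{\psi_N}<1$. Then $G_i=z_i-z_{i-1}$ for $i<N$ and
$G_N=y_N+\sqrt{\psi_N}-z_{N-1}$, so $G$ is analytic. Consider a Newton
step that stays in this region and increases $r=\sqrt{\psi_N}$ by
$\Delta$. The first $N-1$ masses follow their linear prediction exactly,
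while
\[
G_N(\psi^+)=(1-t)G_N(\psi)+t\alpha_N-\frac{\Delta^2}{2r}.
\]
The last term is the loss described in the introduction.
\end{example}

\subsection{Notations}
On $[0,1]$ we have $1\leq x-y_i\leq3$. Therefore
\begin{equation}
\label{eq:slope}
2\leq-p'\leq6,
\end{equation}
and $\sigma$ is non-increasing. For $0\leq l<N$, we introduce the tail
sums
\[
\Phi_l=\sum_{i>l}G_i,\qquad\beta_l=\sum_{i>l}\alpha_i .
\]

\begin{lemma}
\label{lem:geometry}
Suppose that all masses of $\psi$ are positive and that $\Phi_0<1/2$.
Then $p$ has a unique zero $b=y_N+\sqrt{\psi_N}$ in $[0,1]$, and
$z_{N-1}<b\leq\frac12+\Phi_0$. Setting $a_l=b-z_l$ for $0\leq l<N$, we
have
\begin{equation}
\label{eq:geometry}
c\,\sigma_la_l\leq\Phi_l\leq\sigma_la_l,\qquad
a_{N-1}\asymp G_N+(\eps^{d-1}G_N)^{2/(d+1)} .
\end{equation}
Moreover, $DG(\psi)$ is invertible and its inverse has non-negative
entries.
\end{lemma}

\begin{proof}
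Let $b$ be the largest point of $[0,1]$ at which $p\geq0$. Since $G_N>0$,
we have $b>z_{N-1}$. By~\eqref{eq:slope}, $p\geq1\geq\eps^2$ on
$[0,b-\frac12]$, so $b-\frac12\leq\Phi_0$. Hence $b<1$ and $p(b)=0$.

It follows that $2(b-x)\leq p(x)\leq6(b-x)$ on $[0,b]$.
By~\eqref{eq:doubling}, we get $\sigma\asymp g(a_l)$ on the left half of
$[z_l,b]$. As $\sigma$ is non-increasing, this proves the first estimate
in~\eqref{eq:geometry}. It also gives $G_N\asymp a_{N-1}g(a_{N-1})$,
which is equivalent to the second.

Finally, $DG(\psi)$ is symmetric with non-positive off-diagonal entries,
and
\[
w\cdot DG(\psi)w=\sum_i\kappa_iw_i^2
+2\sum_{0<i<N}\sigma_i(y_{i+1}-y_i)v_i^2 .
\]
This form is positive definite, because $\kappa_N>0$ and $\sigma_i>0$
for $i<N$. So $DG(\psi)$ is a Stieltjes matrix, and its inverse is
non-negative.
\end{proof}

To an increment $w\in\R^N$ we associate the numbers $v_l$
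of~\eqref{eq:v} and the function
\[
u(x)=\frac{w_i}{2(x-y_i)}\qquad(z_{i-1}<x<z_i),
\]
which is the velocity of the level sets of $p$. The positive measure
$\nu=-d\sigma$ gives mass $\sigma_l$ to $(z_l,b]$; for $\eps=0$ it is
$\delta_b$. Let $\bar u_l$ be the $\nu$-average of $u$ on $(z_l,b]$.
Summing~\eqref{eq:DG} over $i>l$ gives
\begin{equation}
\label{eq:DPhi}
D\Phi_l\,w=\int_{(z_l,b]}u\,d\nu-\sigma_lv_l=\sigma_l(\bar u_l-v_l)
\qquad(0\leq l<N).
\end{equation}

\subsection{Proof of the lower bound}
We use Brunn's concavity principle, a consequence of the Brunn--Minkowski
inequality~\cite[Theorem~7.1.1]{Sch}: if $K\subset\R^d\times\R$ is convex
with bounded sections $K_\tau$, then $\tau\mapsto|K_\tau|^{1/d}$ is
concave on the interval where $K_\tau\neq\emptyset$. Concavity of this
kind is a known tool for Laguerre cells, see for instance~\cite{BCMO}.

\begin{lemma}
\label{lem:one-step}
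There is $c_0>0$, depending only on $d$, such that the following holds
for $0<\theta\leq1/2$ and $A\leq c_0\theta^3$. Suppose that
$\theta\alpha\leq G(\psi)\leq\alpha$ and $\Phi_0(\psi)\leq3/16$. Let
$\psi^+$ be obtained from $\psi$ by a Newton step of size $t$, and
suppose that its masses are positive. Then $G(\psi^+)\leq\alpha$.
Moreover, let $\Delta=(\psi_N^+)^{1/2}-\psi_N^{1/2}$, and let $a,a^+$ be
the values of $a_{N-1}$ at $\psi,\psi^+$. Then
\begin{gather}
\label{eq:progress}
t\leq168\,\Delta,\qquad\Phi_0(\psi^+)-\Phi_0(\psi)\leq11\,\Delta,\\
\label{eq:key}
\Delta^2\leq6\,\big(a-a^++ta/\theta\big).
\end{gather}
\end{lemma}

\begin{proof}
Let $w=\psi^+-\psi$. By Lemma~\ref{lem:geometry}, $w\geq0$, and so
$\Delta\geq0$.

\emph{Step 1: the last component controls the step.}
We have $D\Phi_l\,w=t(\beta_l-\Phi_l)\geq0$. By~\eqref{eq:DPhi}, this
gives $v_l\leq\bar u_l\leq\frac12\max_{i>l}w_i$. Since
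$w_l=w_{l+1}+2(y_{l+1}-y_l)v_l$, we get
\[
\max_{i\geq l}w_i\leq(1+y_{l+1}-y_l)\max_{i>l}w_i\qquad(0<l<N).
\]
Multiplying these inequalities yields $\max_iw_i\leq3w_N$.
Equation~\eqref{eq:DPhi} with $l=0$ then gives
\begin{equation}
\label{eq:t-w}
t/16\leq t(\beta_0-\Phi_0)=\sigma_0\bar u_0\leq\tfrac32w_N .
\end{equation}
By~\eqref{eq:slope}, the function $p^+$ associated with $\psi^+$
satisfies $p^+(x)\leq p(x)+3w_N\leq p(x-\frac32w_N)$ for
$\frac32w_N\leq x\leq1$. Hence
\begin{equation}
\label{eq:mass-w}
\Phi_0(\psi^+)\leq\Phi_0(\psi)+\tfrac32w_N .
\end{equation}

\emph{Step 2: the length of the last cell.}
Let $r=\sqrt{\psi_N}=b-y_N\leq3$. On $(z_{N-1},b]$ we have
$u\geq w_N/(2r)$. We also have $\theta\alpha_N\leq G_N\leq\sigma_{N-1}a$.
So~\eqref{eq:DPhi} with $l=N-1$ gives
\[
\frac{w_N}{2r}-v_{N-1}\leq\frac{t(\alpha_N-G_N)}{\sigma_{N-1}}
\leq\frac{ta}\theta .
\]
Put $a^+=y_N+(\psi_N^+)^{1/2}-z_{N-1}(\psi^+)$. This number is positive
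because $G_N(\psi^+)>0$. Since $w_N=2r\Delta+\Delta^2$,
\[
a^+-a=\Delta-v_{N-1}\leq\frac{ta}\theta-\frac{\Delta^2}{2r},
\]
which proves~\eqref{eq:key}. By~\eqref{eq:geometry} we have $a\leq CA$,
and therefore $\Delta^2\leq CA/\theta$. If $c_0$ is small enough, then
$\Delta\leq\theta/168$. In particular $w_N\leq7\Delta$,
so~\eqref{eq:progress} follows from~\eqref{eq:t-w}
and~\eqref{eq:mass-w}. We also obtain $t\leq\theta$.

\emph{Step 3: no mass exceeds its target.}
The conditions~\eqref{eq:cell} for the potential $\psi+\tau w$ define a
convex set of pairs $(X,\tau)$. Hence
$\tau\mapsto G_i(\psi+\tau w)^{1/d}$ is concave on $[0,1]$. For $\eps=0$,
the same argument on the line shows that $G_i$ itself is concave, and
then so is $G_i^{1/d}$. Let $\phi_i=(\alpha_i-G_i)/G_i\in[0,1/\theta]$.
Since $t\leq\theta\leq1/2$, we have $t\phi_i\leq1$. Comparison with the
tangent at $\tau=0$ gives
\[
G_i(\psi^+)\leq G_i\,(1+t\phi_i/d)^d\leq G_i\,e^{t\phi_i}
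\leq G_i\,(1+2t\phi_i)\leq\alpha_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(i)}]
The residual is at least $1/16$ as long as $\Phi_0\leq3/16$. Let $k$ be
the first index with $\Phi_0(\psi^k)>3/16$; if there is none, we are
done. Since $\Phi_0(\psi^0)\leq1/8$, we have $k\geq1$. This settles the
case $A>c_0\theta^3$.

If $A\leq c_0\theta^3$, then by induction Lemma~\ref{lem:one-step}
applies to each of the first $k$ steps, and $a_{N-1}\leq CA$ throughout.
Let $V=\sum_{j<k}\Delta_j$. By~\eqref{eq:progress}, we have $V\geq1/176$
and $\sum_{j<k}t_j\leq168V$. Summing~\eqref{eq:key} and using the
Cauchy--Schwarz inequality, we find
\[
\frac{V^2}k\leq\sum_{j<k}\Delta_j^2\leq\frac{CA}\theta(1+V).
\]
As $V^2/(1+V)$ is increasing in $V$, this gives $k\geq c\,\theta/A$.
\end{proof}

\subsection{Proof of the upper bound}
We measure the error through the tail sums, by setting
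\[
R(\psi)=\max_{0\leq l<N}\frac{|\Phi_l(\psi)-\beta_l|}{\beta_l}.
\]
The next lemma says that, near the free boundary, the Newton direction
is almost a translation.

\begin{lemma}
\label{lem:rigid}
Suppose that all masses of $\psi$ are positive and that
$R=R(\psi)\leq1/2$. Let $w=DG(\psi)^{-1}(\alpha-G(\psi))$. Then
$b\leq7/8$ and, for $0\leq x\leq b$ and $0\leq l<N$,
\begin{gather*}
|u(x)|\leq30R,\qquad|v_l|\leq30R,\\
|u(x)-u(b)|\leq30R\,(b-x),\qquad|v_l-u(b)|\leq32R\,a_l .
\end{gather*}
At the ends of the cells, $u(x)$ stands for either one-sided limit.
\end{lemma}

\begin{proof}
We have $\Phi_0\leq3/8$, so Lemma~\ref{lem:geometry} applies and
$b\leq7/8$. Since $\beta_l\leq2\Phi_l\leq2\sigma_la_l$,
equation~\eqref{eq:DPhi} gives
\begin{equation}
\label{eq:ubar-v}
|\bar u_l-v_l|\leq2Ra_l .
\end{equation}
For $0<l<N$, formula~\eqref{eq:v} can be rewritten as
\begin{equation}
\label{eq:jump}
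u(z_l-)=(1-\lambda_l)\,u(z_l+)+\lambda_lv_l,\qquad
\lambda_l=\frac{y_{l+1}-y_l}{z_l-y_l}>0,
\end{equation}
and $\sum_l\lambda_l\leq1$.

Let $U=\sup_{[0,b]}|u|$, and let $I(x)$ be the smallest closed interval
containing the values of $u$ on $(x,b]$. We follow the length of $I(x)$
as $x$ decreases. Inside a cell it grows at rate at most $U$, because
$|u'|=|u|/(x-y_i)\leq U$. Both $u(z_l+)$ and $\bar u_l$ belong to
$I(z_l)$. So by~\eqref{eq:ubar-v} and~\eqref{eq:jump}, the length jumps
by at most $2R\lambda_la_l$ when $x$ crosses $z_l$. Therefore
\[
|I(x)|\leq(U+2R)(b-x).
\]
Since $v_0=0$, we have $|\bar u_0|\leq2Rb$, and so
$U\leq2Rb+(U+2R)b$. With $b\leq7/8$ this gives $U\leq28R$, hence
$|I(x)|\leq30R(b-x)$. The bounds on $v_l$ follow from~\eqref{eq:ubar-v}.
\end{proof}

This leads to the following estimate, which is proved in
Appendix~\ref{sec:appendix}.

\begin{lemma}
\label{lem:safe}
There is $c_1\in(0,1]$, depending only on $d$, such that the following
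holds. Let $\psi$, $R$ and $w$ be as in Lemma~\ref{lem:rigid}, and let
$0<t\leq1/2$ satisfy $tR\leq c_1A$. Then all masses of $\psi^+=\psi+tw$
are positive, $R(\psi^+)\leq(1-t/2)R$, and
\begin{equation}
\label{eq:masses}
G_i(\psi^+)=(1+\xi_i)\big((1-t)G_i(\psi)+t\alpha_i\big)\qquad(i<N),
\end{equation}
where $|\xi_i|\leq CtR\leq1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(ii)}]
Write $R_k=R(\psi^k)$, so that $R_0=1/2$, and choose
\[
t_k=\min\{1/2,\ c_1A/R_k\}.
\]
By Lemma~\ref{lem:safe}, this defines a run with
$R_{k+1}\leq R_k-t_kR_k/2$. Hence $\sum_kt_kR_k\leq1$.
By~\eqref{eq:masses}, for $i<N$ and all $k$,
\[
G_i(\psi^k)\geq\frac{\alpha_i}2\prod_{j<k}(1-Ct_jR_j)
\geq\frac{e^{-2C}}2\,\alpha_i .
\]
We also have $G_N(\psi^k)\geq\alpha_N/2$, because $R_k\leq1/2$. So the
run is a $\theta_0$-run with $\theta_0=e^{-2C}/2$.

Each step with $t_k<1/2$ has $t_kR_k=c_1A$. There are thus
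$k_0\leq1/(c_1A)$ such steps, and they come first, since $R_k$ is
non-increasing. It follows that $R_{k_0+j}\leq(3/4)^j$. Let
$E_k=\sum_{i<N}|G_i(\psi^k)-\alpha_i|$, which is at most $1$.
By~\eqref{eq:masses}, $E_{k+1}\leq E_k/2+CR_k$ for $k\geq k_0$, so
$E_{k_0+j}\leq C(3/4)^j$. We conclude with
$\|G(\psi^k)-\alpha\|_1\leq E_k+R_k$.
\end{proof}

\section{General regularizing functions}
\label{sec:penalty}

A penalty with values in $[0,\delta]$ changes the dual functional by at
most $\delta$. For the thickening of~\cite{CL}, one can take
$\delta=\eps^2/3$. The next theorem covers every penalty. This includes
entropic ones, for which $g$ is smooth and positive on all of $\R$.

\begin{theorem}
\label{thm:penalty}
For every $\theta\in(0,1/2]$ there is $c_\theta>0$ with the following
property. Let $f$ be a penalty with $0\leq f\leq\delta\leq c_\theta$ on
$[0,1]$. Take $N=2$ and
\[
y_1=-2,\qquad y_2=-1,\qquad
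\alpha_2=3\delta/\theta,\qquad\alpha_1=\tfrac14-\alpha_2 .
\]
Then every $\theta$-run with $G(\psi^0)\leq\alpha/2$ satisfies
$\|G(\psi^k)-\alpha\|_1\geq1/16$ for all $k<c_\theta/\delta$.
\end{theorem}

By Theorem~\ref{thm:main}\,(ii), thickening attains the order $1/\delta$
on this instance when $\theta\leq\theta_0$ and $G(\psi^0)=\alpha/2$. So
no other penalty of the same size improves on it there by more than a
constant factor.

\begin{proof}
Constants in this proof depend only on $\theta$, and $\delta$ is assumed
small. Since $g=(f^*)'$,
\[
\int_{-\infty}^0g=f(0)-\min f\leq\delta,\qquad
\int_0^\infty(1-g)=f(1)-\min f\leq\delta .
\]
By monotonicity of $g$ and by~\eqref{eq:slope}, it follows that for
$s>0$,
\begin{equation}
\label{eq:tails}
g(-s)\leq\frac\delta s,\qquad1-g(s)\leq\frac\delta s,\qquad
\int_0^1|\sigma-\mathbf 1_{\{p>0\}}|\,dx\leq\delta .
\end{equation}

Every iterate has $G_2\geq3\delta$. By~\eqref{eq:tails}, $p$ is then
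positive on a part of $[z_1,1]$ of length at least $2\delta$. So we can
define $r=\sqrt{\psi_2}$, $b=r-1$ and $a=b-z_1$, and we have
\[
a\geq2\delta,\qquad\sigma_1\geq g(4\delta)\geq\tfrac34,\qquad
G_2\leq a+\delta\leq2a,\qquad|\Phi_0-\min\{b,1\}|\leq\delta .
\]
Let $k$ be the first index with $\Phi_0(\psi^k)>3/16$. As before, it
suffices to bound $k$ from below. The earlier iterates have $b\leq1/4$.
Denoting the iteration by a superscript, we also have
\begin{equation}
\label{eq:travel}
b^k-b^0\geq\tfrac1{16}-2\delta\geq\tfrac1{32},\qquad
a^0\leq G_2(\psi^0)+\delta\leq\alpha_2 .
\end{equation}

Consider one of the first $k$ steps, with increment $w$ and size $t$,
and suppose that $a\leq2\alpha_2$ before this step. Integration by parts
in~\eqref{eq:kappa} gives
\[
\kappa_2=\frac{\sigma_1}{2(z_1+1)}-\frac{\sigma(1)}4
-\int_{z_1}^1\frac{\sigma(x)}{2(x+1)^2}\,dx .
\]
Here $\sigma(1)\leq\delta$, because $p(1)=r^2-4\leq-2$. Hence
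$|\kappa_2-\sigma_1/(2r)|\leq2a$. The second Newton equation is
$\kappa_2w_2-\sigma_1v_1=t(\alpha_2-G_2)$, and
$|\alpha_2-G_2|\leq G_2/\theta\leq2a/\theta$. Therefore
\begin{equation}
\label{eq:v-w}
\Big|v_1-\frac{w_2}{2r}\Big|\leq Ca\,(|w_2|+t).
\end{equation}
Next we add the two Newton equations. Using $\kappa_i\leq1/2$ and
$w_1=w_2+2v_1$, we get
\[
t/16\leq\kappa_1w_1+\kappa_2w_2\leq|w_2|+|v_1| .
\]
Since $a$ is small, this and~\eqref{eq:v-w} imply $t\leq C|w_2|$.

Let $\Delta$ be the variation of $b$ in this step, so that
$w_2=2r\Delta+\Delta^2$. By~\eqref{eq:v-w} and $r\leq5/4$,
\[
a^+-a=\Delta-v_1\leq-\tfrac25\Delta^2+Ca\,(|\Delta|+\Delta^2).
\]
Young's inequality and the smallness of $a$ yield a constant $C_1$ such
that
\begin{equation}
\label{eq:rec}
a^+\leq a+C_1a^2-\tfrac16\Delta^2 .
\end{equation}

If $k>1/(4C_1\alpha_2)$, we are done. Otherwise, \eqref{eq:travel}
and~\eqref{eq:rec} give by induction
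$a^j\leq\alpha_2+4C_1\alpha_2^2\,j\leq2\alpha_2$ for $j\leq k$.
So~\eqref{eq:rec} holds for each of the first $k$ steps. Summing it and
using $a^k>0$, we obtain $\sum_{j<k}\Delta_j^2\leq12\alpha_2$.
By~\eqref{eq:travel} and the Cauchy--Schwarz inequality,
$32^{-2}\leq12\alpha_2k$.
\end{proof}

\section{Variable thickness and arbitrary starting points}
\label{sec:variable}

We return to the masses $G^\eps$ of~\eqref{eq:G-eps}, and we now place
the Dirac masses inside $[0,1]$. In a \emph{run with thicknesses
$(\eps_k)$}, the step from $\psi^k$ to $\psi^{k+1}$ is a Newton step for
$G^{\eps_k}$, and all masses remain positive. Note that positivity of a
mass does not depend on $\eps$. Such a run is a $\theta$-run if
$G^{\eps_k}(\psi^k)\geq\theta\alpha$ for all $k$.

\subsection{A lower bound with no threshold}
A natural strategy is to start with a large thickness and to decrease it
along the way. The following instance defeats every such schedule with
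values in $(0,1]$. As for the obstacle problems of~\cite{PH},
information has to travel through a chain, one link per step.

\begin{theorem}
\label{thm:chain}
Let $N\geq2$ and $0<\bar\eps\leq1$, and put
\[
\varrho=\max\Big\{\frac1{2N},\sqrt{\frac{\bar\eps}{2N}}\Big\},\qquad
n=\Big\lfloor\frac1{24\varrho}\Big\rfloor .
\]
There are points $y_1<\dots<y_N$ in $[0,1]$ such that the following
holds for $\alpha_i=1/(2N)$. Every run with thicknesses in
$(0,\bar\eps]$ and with $\max_i\psi_i^0\leq\varrho^2$ satisfies
\[
\|G^\eps(\psi^k)-\alpha\|_1\geq\tfrac15
\qquad\text{for all }k<n\text{ and all }\eps\geq0 .
\]
\end{theorem}

The admissible starting points include the Voronoi initializations
$\psi^0_i\equiv s$ with $0<s\leq\varrho^2$.

\begin{proof}
We may assume that $n\geq1$, so that $\varrho\leq1/24$. Note that
$n\leq N/12$. Place $N-n$ of the points anywhere in $[0,1/8]$. Place the
others, which we call the \emph{links}, at $1/8+3j\varrho$ for
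$j=1,\dots,n$. Then $y_N\leq1/4$.

An isolated ball of squared radius $s$ has mass
\[
\gamma(s)=2\int_0^1\sqrt{(s-\eps^2\zeta^2)_+}\,d\zeta,
\qquad\text{with}\qquad
\gamma'(s)=\frac1\eps\arcsin\min\Big\{1,\frac\eps{\sqrt s}\Big\}.
\]
Thus $\gamma$ is increasing and concave on $[0,\infty)$, and
$\gamma(s)\geq s\gamma'(s)\geq\min\{s/\eps,\sqrt s\}$. For
$0<\eps\leq\bar\eps$ and $s>0$, it follows that
\[
\frac1{2N}\leq\gamma(\varrho^2)\leq\gamma(s)+\gamma'(s)(\varrho^2-s).
\]
Consequently, a Newton step for the scalar equation $\gamma(s)=1/(2N)$
that starts in $(0,\varrho^2]$ ends at a point not larger than
$\varrho^2$.

We claim that at iteration $k$, the links of index $j>k$ have radius
$\sqrt{\psi_i^k}\leq\varrho$. This holds for $k=0$. Assume it for some
$k$, and let $j>k+1$. The closed ball of link $j$ lies in $(0,1)$ and is
disjoint from the closed balls of its neighbors. All masses being
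positive, each Laguerre cell is determined by the neighboring points
alone. So this ball lies in the interior of its Laguerre cell, and
$\sigma$ vanishes at both ends of the cell. By~\eqref{eq:DG}, the
corresponding row of the Newton system is the scalar one. The radius of
link $j$ is therefore at most $\varrho$ at iteration $k+1$, which proves
the claim.

For $k<n$ we thus have $\psi^k_N\leq\varrho^2$. Since the last mass is
positive, $z_{N-1}<y_N+\varrho$, and so $\sigma=0$ on
$[y_N+\varrho,1]$. The total mass is then at most
$\frac14+\frac1{24}$, whereas $\|\alpha\|_1=\frac12$.
\end{proof}

\subsection{A bound that holds from every starting point}
The previous results restrict the starting point. We finish with an
instance on which no Newton step that respects a threshold can be long.
Its unregularized solution is $\psi^*_i=(4N)^{-2}$, for which the
restricted cells are pairwise disjoint.

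\begin{theorem}
\label{thm:speed}
Let $y_i=(i-\frac12)/N$, $\alpha_i=1/(2N)$ and $0<\theta\leq1$. There is
a constant $C_\theta$, depending only on $\theta$, such that every
$\theta$-run with thicknesses $\eps_k\in(0,1]$ satisfies
\[
\max_i|z_i(\psi^{k+1})-z_i(\psi^k)|+\|\psi^{k+1}-\psi^k\|_\infty
\leq C_\theta\Big(\frac1N+\eps_k\Big).
\]
In particular, if $\eps_k\leq\bar\eps$ for all $k$, then halving
$\|\psi^k-\psi^*\|_\infty$ takes at least
$(4C_\theta)^{-1}\|\psi^0-\psi^*\|_\infty\min\{N,1/\bar\eps\}$ steps.
\end{theorem}

\begin{example}
Starting points at distance of order one do exist. Let $N$ be a multiple
of $4$. Let $\psi^0$ solve the problem of thickness $\eps_0$ with masses
$3/(2N)$ for $i\leq N/4$ and $1/(2N)$ otherwise. The first $N/4$ balls
are centered in $[0,1/4]$ and carry mass $3/8$, so one of them has
radius at least $1/8$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
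Consider one step $\psi^+=\psi+w$, of size $t$ and thickness $\eps$. Put
$h=1/N$, $\ell=h+\eps$ and $r_i=\sqrt{\psi_i}$. Constants depend only on
$\theta$.

If $r_{i\pm1}\geq r_i+h$, then
$\psi_{i\pm1}-|x-y_{i\pm1}|^2>\psi_i-|x-y_i|^2$ whenever $|x-y_i|<r_i$,
and the $i$-th mass vanishes. Hence $|r_{i+1}-r_i|\leq h$ for any
potential with positive masses, and so
\begin{equation}
\label{eq:z-r}
|z_i-ih|=\frac{|r_{i+1}^2-r_i^2|}{2h}\leq\min\{r_i,r_{i+1}\}+h
\qquad(0<i<N).
\end{equation}
We call a Laguerre cell of $\psi$ \emph{saturated} if $p\geq\eps^2$ on
it. On such a cell, $\sigma=1$ and $\kappa_i=0$. An unsaturated cell has
$\kappa_i>0$.

\emph{Step 1: unsaturated cells have $r_i\leq C\ell$.}
Let $x$ be a point of the $i$-th cell with $p(x)<\eps^2$, and let
$D=|x-y_i|$. Then $r_i^2\leq\eps^2+D^2$. By symmetry, we may assume that
$x>y_i$. There are at least $D/(2h)-1$ indices $j$ with
$y_i<y_j\leq y_i+D/2$. Their cells lie to the right of $x$, and
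$p'\leq-D$ from $x$ to the right end of the last of them. Their total
mass is therefore at most $\eps^2/D$. The threshold gives
\[
\Big(\frac D{2h}-1\Big)\frac{\theta h}2\leq\frac{\eps^2}D,
\]
whence $D\leq2h+2\eps/\sqrt\theta$.

\emph{Step 2: the full Newton iterate $\hat\psi=\psi+w/t$ is at most
$C\ell^2$.}
Let $j$ be an index at which $\hat\psi$ is maximal, and put
$\hat z_i=z_i+v_i/t$. Maximality gives $\hat z_j\geq y_j+h/2$ and
$\hat z_{j-1}\leq y_j-h/2$, with equality at the ends of $[0,1]$. On the
$j$-th cell we have $(x-y_j)\sigma'(x)\leq0$. Integration by parts thus
yields
\[
G_j\geq\sigma_j(z_j-y_j)-\sigma_{j-1}(z_{j-1}-y_j).
\]
We insert this in the $j$-th Newton equation and obtain
\begin{align*}
\kappa_j(\hat\psi_j-\psi_j)
&=\tfrac h2-G_j-\sigma_j(\hat z_j-z_j)
+\sigma_{j-1}(\hat z_{j-1}-z_{j-1})\\
&\leq\tfrac h2\,(1-\sigma_j-\sigma_{j-1}).
\end{align*}
This is impossible for a saturated cell. So $\kappa_j>0$, and
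$\psi_j\leq C\ell^2$ by Step~1. If $\sigma_j+\sigma_{j-1}\geq1$, then
$\hat\psi_j\leq\psi_j$ and we are done.

Otherwise, $\sigma<1/2$ at one end of the cell, and it suffices to show
that $\kappa_j\geq ch/\ell^2$. If $\sigma$ takes the value $1$ in the
cell, then~\eqref{eq:kappa} gives $\kappa_j\geq1/(4r_j)\geq c/\ell$,
because $\sigma$ varies only where $|x-y_j|\leq r_j$. If it does not,
then $p<\eps^2$ on the cell, where consequently
$g'(p)\geq g(p)/(2\eps^2)$. In that case
$\kappa_j\geq G_j/(2\eps^2)\geq\theta h/(4\ell^2)$.

\emph{Step 3: conclusion.}
By Steps~1 and~2, both $\psi_i$ and $\psi_i^+=(1-t)\psi_i+t\hat\psi_i$
lie in $(0,C\ell^2]$ when the $i$-th cell of $\psi$ is unsaturated. We
apply~\eqref{eq:z-r} to $\psi$ and to $\psi^+$. This gives
\begin{equation}
\label{eq:pinned}
|z_i-ih|\leq C\ell,\qquad|v_i|\leq C\ell
\end{equation}
whenever $z_i$ is an end of an unsaturated cell. The same holds
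trivially for $i=0$ and $i=N$.

Now let $m<i\leq m'$ be the indices of a maximal block of saturated
cells, and let $L=z_{m'}-z_m$. The estimates~\eqref{eq:pinned} hold at
$m$ and $m'$, so $|(m'-m)h-L|\leq C\ell$. On the block, the Newton
equations read
\[
v_i-v_{i-1}=t\,\big(h/2-(z_i-z_{i-1})\big).
\]
Summing them over the whole block gives $tL\leq C\ell$. Partial sums
then give $|v_i|\leq C\ell$ inside the block, and hence for all $i$.
Finally, $|w_{i+1}-w_i|=2h|v_i|$, and $|w_j|\leq C\ell^2$ for the index
$j$ of Step~2. Therefore $\|w\|_\infty\leq C\ell$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:safe}}
\label{sec:appendix}

We follow the potential $\psi+\tau w$ for $0\leq\tau\leq t$. Unless stated
otherwise, a quantity written without the argument $\tau$ is taken at
$\tau=0$. The constants below do not depend on $c_1\in(0,1]$, which we
decrease finitely many times. Since $G_N\geq\alpha_N/2$,
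Lemma~\ref{lem:geometry} gives $a_{N-1}\geq cA$. Therefore
\begin{equation}
\label{eq:small}
\tau R\leq c_1A\leq\min\{2c_1,\ Ca_{N-1}\}.
\end{equation}
Every cell meets $(0,b)$, so Lemma~\ref{lem:rigid} also gives
$\|w\|_\infty\leq CR$.

\subsection*{Masses of the cells}
Fix $i<N$. For $s\in[0,1]$, put
\[
x_s=(1-s)z_{i-1}+sz_i,\qquad\tilde v_s=(1-s)v_{i-1}+sv_i,
\]
and let $P(s,\tau)=\psi_i+\tau w_i-(x_s+\tau\tilde v_s-y_i)^2$. Then
\[
\partial_\tau P
=2(x_s-y_i)\big(u(x_s)-\tilde v_s\big)-2\tau\tilde v_s^2 .
\]
By Lemma~\ref{lem:rigid} and linear interpolation, we have
$|\tilde v_s|\leq30R$ and $|u(x_s)-\tilde v_s|\leq62R(b-x_s)$. Moreover,
$b-x_s\geq a_{N-1}$ and $P(s,0)\geq2(b-x_s)$. With~\eqref{eq:small},
this gives
\begin{equation}
\label{eq:P}
|\partial_\tau P(s,\tau)|\leq CR\,(b-x_s)\leq CR\,P(s,0).
\end{equation}
For $c_1$ small, $P(s,\tau)=(1+O(\tau R))P(s,0)$ is thus positive.
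By~\eqref{eq:doubling}, the average
$m_i(\tau)=\int_0^1g(P(s,\tau))\,ds$ satisfies
$m_i(\tau)=(1+O(\tau R))\,m_i(0)$.

The length $L_i(\tau)=z_i-z_{i-1}+\tau(v_i-v_{i-1})$ is affine in $\tau$.
For small $\tau$ we have $G_i(\psi+\tau w)=L_i(\tau)m_i(\tau)$, and the
derivative of this product at $0$ is $\alpha_i-G_i$. Hence
$L_i'\,m_i(0)=\alpha_i-G_i+O(R)G_i$. Since $\tau\leq1/2$, it follows
that on all of $[0,t]$,
\begin{align*}
L_i(\tau)\,m_i(0)&=(1-\tau)G_i+\tau\alpha_i+O(\tau R)\,G_i\\
&=\big(1+O(\tau R)\big)\big((1-\tau)G_i+\tau\alpha_i\big).
\end{align*}
For $c_1$ small, the lengths $L_i(\tau)$ with $i<N$ are therefore
positive, and $z_{N-1}+\tau v_{N-1}\leq\frac78+30\tau R<1$. So the points
$z_l+\tau v_l$ are the ends of the Laguerre cells of $\psi+\tau w$, and
$G_i(\psi+\tau w)=L_i(\tau)m_i(\tau)$ on $[0,t]$. This
proves~\eqref{eq:masses}.

The last mass is positive as well, because $P(1,\tau)>0$ for $i=N-1$.
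Since $p(1)\leq-1/4$ at $\tau=0$ and $\|\tau w\|_\infty\leq Cc_1$, the
value $p(1)$ stays negative. Finally, take $s\in\{0,1\}$
in~\eqref{eq:P} and use~\eqref{eq:doubling}. This shows that the value
$\sigma_l(\tau)$ of $\sigma_l$ at $\psi+\tau w$ is Lipschitz in $\tau$,
with
\begin{equation}
\label{eq:sigma-dot}
\sigma_l(\tau)\leq C\sigma_l,\qquad|\sigma_l'(\tau)|\leq CR\,\sigma_l
\qquad(0\leq l<N).
\end{equation}

\subsection*{Tail sums}
Put $e_j=u(z_j+)-v_j$. By~\eqref{eq:jump}, the jump of $u$ at $z_j$ is
$\lambda_je_j$. Integrating by parts in~\eqref{eq:DPhi}, we obtain
\begin{equation}
\label{eq:Phi-dot}
\frac d{d\tau}\Phi_l(\psi+\tau w)
=\sigma_le_l+\sum_{l<j<N}\lambda_j\sigma_je_j
-\sum_{i>l}w_i\int_{z_{i-1}}^{z_i}\frac{\sigma(x)\,dx}{2(x-y_i)^2},
\end{equation}
where the right-hand side is evaluated at $\psi+\tau w$. We claim that
it is Lipschitz in $\tau$, with constant $CR^2\sigma_l(0)$.

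The explicit formulas
\[
e_j(\tau)=\frac{w_{j+1}}{2(z_j+\tau v_j-y_{j+1})}-v_j,\qquad
\lambda_j(\tau)=\frac{y_{j+1}-y_j}{z_j+\tau v_j-y_j}
\]
give $|e_j|\leq CR$, $|e_j'|\leq CR^2$ and
$|\lambda_j'|\leq CR\lambda_j$. We also have $\sum_j\lambda_j\leq1$, and
$\sigma_j\leq\sigma_l$ for $j>l$. Together with~\eqref{eq:sigma-dot},
this proves the claim for the first two terms of~\eqref{eq:Phi-dot}.

The last sum is differentiated in the same way as $G$. The variation of
the integrands contributes
\[
\sum_{i>l}w_i^2\int_{(z_{i-1},z_i)}\frac{d\nu(x)}{4(x-y_i)^3}
\leq CR^2\sigma_l(\tau).
\]
The motion of $z_l$ contributes at most $CR^2\sigma_l(\tau)$ in absolute
value. For $l<j<N$, the motion of $z_j$ contributes at most
\[
|v_j|\,\sigma_j(\tau)\,
\Big|\frac{w_j}{2(z_j(\tau)-y_j)^2}
-\frac{w_{j+1}}{2(z_j(\tau)-y_{j+1})^2}\Big|
\leq CR^2\sigma_l(\tau)\,(y_{j+1}-y_j),
\]
because $w_j-w_{j+1}=2(y_{j+1}-y_j)v_j$. Summing over $j$ and
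using~\eqref{eq:sigma-dot} proves the claim.

At $\tau=0$, the derivative~\eqref{eq:Phi-dot} equals $\beta_l-\Phi_l$.
By~\eqref{eq:geometry}, we have
$\sigma_l\leq C\Phi_l/a_l\leq C\beta_l/A$. Taylor's formula now gives
\[
R(\psi^+)\leq(1-t)R+\frac{Ct^2R^2}A\leq(1-t+Cc_1t)\,R .
\]
For $c_1$ small, the right-hand side is at most $(1-t/2)R$. \qed

\end{document}
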